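\documentclass[12pt]{article}
\usepackage{algorithm,algpseudocode}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{P}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sdim}{sdim}
\DeclareMathOperator{\dv}{div}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{\bf An isoperimetric approach to archetype pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under separability, archetypal analysis and non-negative matrix factorization both reduce to finding the $k$ extreme points of a data cloud. Damle and Sun find them with probability $1-\delta$ from $\kappa\log(k/\delta)$ random linear functions, where $\kappa$ is a condition number of order at least $k$. We read the same functions jointly, and determine the exact worst-case distribution of how far an extreme point protrudes after projection. It follows that $3.44\log(1+\kappa)+2\log(k/\delta)$ functions suffice. The optimized form of this bound is best possible, up to a factor $1+o(1)$, whenever $\log\kappa=o(k)$. We also give a variant that makes $r$ passes over the data and stores $k+O\big(\frac kr(\kappa/k)^{1/r}\big)$ projected points.
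\end{abstract}

\section{Introduction}

Archetypal analysis \cite{cb} and non-negative matrix factorization (NMF) \cite{ls} describe the rows of a data matrix $X\in\R^{n\times p}$ as mixtures of a few profiles:
\[
X\approx WH,\qquad W\in\R^{n\times k},\quad H\in\R^{k\times p}.
\]
In the separable case \cite{ds03,agkm}, the profiles occur among the data. After normalization they are the extreme points $h_1,\dots,h_k$ of the convex hull $P$ of the rows of $X$, and $W$ is obtained from them by non-negative least squares. This paper concerns the number of random linear functions that must be evaluated on the data to identify the extreme points.

\subsection{Extreme points and random linear functions}

We assume $k\ge3$. Let $\gamma_p$ be the standard Gaussian measure on $\R^p$ and $\Phi$ the standard normal distribution function. Norms are Euclidean unless marked otherwise. The \emph{normal cone} at $h_i$ and its \emph{solid angle} are
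\[
N_i=\{g\in\R^p\mid g^T(h_i-h_j)\ge0\text{ for all }j\},\qquad \omega_i=\gamma_p(N_i)\in(0,\tfrac12].
\]
The \emph{simplicial constant} $\alpha_i=\dist(h_i,\conv\{h_j\mid j\ne i\})$ measures how far $h_i$ protrudes. We also write
\[
z_i=\Phi^{-1}(1-\omega_i),\qquad \kappa=1\Big/\log\frac1{1-2\omega_{\min}},\qquad \omega_{\min}=\min_i\omega_i.
\]
The solid angles sum to one, and $x\le\log\frac1{1-x}\le\frac x{1-x}$ on $[0,1)$. Hence
\begin{equation}\label{eq:kappa}
\max\Big\{\kappa,\frac k2\Big\}\le\frac1{2\omega_{\min}}\le1+\kappa.
\end{equation}

Archetype pursuit, due to Damle and Sun \cite{damle}, draws a $p\times m$ standard Gaussian matrix $G$ and keeps the rows that attain the maximum or minimum of some column of $XG$. Their main result \cite[Theorem 2.3]{damle} says that $m>\kappa\log(k/\delta)$ columns find every extreme point with probability at least $1-\delta$. For this rule the factor $\kappa$ is unavoidable, because it misses $h_i$ with probability exactly
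\begin{equation}\label{eq:cube}
(1-2\omega_i)^m=\Pr(\norm{\xi}_\infty\le z_i),\qquad \xi\sim\gamma_m.
\end{equation}

We keep the hypothesis and the product $XG$, and return the extreme points of the rows of $XG$. The cube in \eqref{eq:cube} is then replaced by its inscribed ball: $h_i$ is missed with probability at most $\Pr(\norm\xi\le z_i)$. More precisely, the simplicial constant after projection stochastically dominates
\[
\alpha_i\,(\norm\xi-z_i)_+
\]
(Theorem \ref{thm:main}), and this distribution cannot be improved for any $m$ or solid angle (Lemma \ref{lem:pyramid}). We deduce the worst-case number of functions, with its exact leading constant (Corollary \ref{cor:recovery} and Theorem \ref{thm:lower}). For $k=20$, $\delta=0.01$ and $\kappa=10^6$, our bound is $62$, against about $7.6\times10^6$ in \cite{damle}. Finally, we show that additional passes reduce the memory requirement polynomially (Corollary \ref{cor:memory}).

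\subsection{Related work on finding extreme points}

Five lines of work bear on our results.
\begin{enumerate}
\item Maximizing random linear functions goes back to Boardman \cite{boardman}. Related methods use one- or two-dimensional projections \cite{ding,zhou}. Bhattacharyya, Kannan and Kumar \cite{bkk} show that $\omega_i\ge k^{-O(1/\alpha^2)}$ when $\alpha_i\ge\alpha\operatorname{diam}(P)$. This bounds $\kappa$, but leaves the number of functions proportional to it.
\item Chandrasekaran et al.\ \cite{crpw} bound the Gaussian width of a cone in terms of the solid angle of its polar. With Gordon's theorem \cite{gordon}, this implies that $O(\log(\kappa/\delta))$ dimensions preserve all extreme points. A finer combination, of the kinematic formula \cite{almt}, the tail bound of McCoy and Tropp \cite{mt} and Talagrand's inequality \cite{talagrand}, reproduces the leading term of Corollary \ref{cor:recovery}. We have not seen either consequence drawn for archetype pursuit.
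\item On a sphere of fixed dimension, caps minimize the probability of meeting a random great subsphere among convex sets of given volume. See Gao, Hug and Schneider \cite{ghs} for codimension one, and Chen, Guan, Li and Scheuer \cite{cgls} for the approach by curvature flows. Lemma \ref{lem:key} is a Gaussian counterpart for translated cones. The case $s=0$ of Theorem \ref{thm:main} corresponds to the high-dimensional limit of the spherical inequality, which our proof does not use.
\item Donoho and Tanner \cite{dt} study random projections of the regular simplex. The constant $2e$ in their neighborliness threshold reappears in our threshold when $\kappa$ is of order $k$.
\item Multi-pass algorithms for planar hulls are given in \cite{blum,flt}. Rufai and Richards \cite{rr} approximate a planar hull by repeatedly evicting its least important vertex. Algorithm \ref{alg:buffer} uses an eviction rule of that kind, and its analysis resembles that of frequent-item counting \cite{mg}.
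\end{enumerate}
The logarithmic order of the upper bound is thus implicit in item 2. Those tools give exponential tail estimates. Theorem \ref{thm:main} gives the extremal distribution itself, for the simplicial constant as well as for survival. To our knowledge this bound, the matching lower bound throughout the range $\log\kappa=o(k)$, and the dimension-free trade-off between passes and memory are new.

Our proof adapts the heat-flow and martingale proofs of Gaussian isoperimetry and noise stability \cite{bm,mn,eldan}. The closest is Neeman's inequality \cite{neeman} for several Gaussian vectors with non-negative correlations. The vectors $Gu$, $u\in\bS^{m-1}$, have correlations of both signs, and convexity of the normal cone takes the place of that hypothesis.

\section{Sketched archetype pursuit}

We call $G^Tx\in\R^m$ the \emph{sketch} of a data point $x$. The matrix $XG$ determines the values of every linear function in the column space of $G$. To expose $h_i$, it is therefore enough that this space meet the interior of $N_i$.

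\subsection{A basic algorithm}

\begin{algorithm}
\caption{Sketched archetype pursuit}\label{alg:basic}
\begin{algorithmic}[1]
\Require $X\in\R^{n\times p}$ and a sketch size $m$
\State Draw a standard Gaussian $G\in\R^{p\times m}$ and compute $XG$.
\State Find the extreme points of the convex hull of the rows of $XG$.
\State Return the corresponding rows of $X$.
\end{algorithmic}
\end{algorithm}

Step 1 costs $O(npm)$ flops. By Clarkson's method \cite{clarkson}, step 2 takes $O(n)$ linear programs with $O(m)$ variables and $O(k)$ constraints, and $O(nkm)$ further flops.

Almost surely, distinct data points have distinct sketches. Every extreme point of $G^TP$ is the sketch of an extreme point of $P$, so the algorithm returns only extreme points. It returns $h_i$ exactly when
\[
\tilde\alpha_i=\dist\big(G^Th_i,\conv\{G^Th_j\mid j\ne i\}\big)
\]
is positive. If $\tilde\alpha_i=0$, we say that $h_i$ is \emph{lost}.

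\subsubsection{Tools from Gaussian and convex geometry}

We write $\chi_m$ for the norm of a standard Gaussian vector in $\R^m$. Part (a) of the first lemma is Ehrhard's inequality \cite{ehrhard}. Part (b) is the Neyman--Pearson lemma for a Gaussian shift.

\begin{lemma}\label{lem:gauss}
Let $A,A'\subset\R^p$ be convex sets with Gaussian measure in $(0,1)$.
\begin{enumerate}
\item[(a)] For $\lambda\in[0,1]$,
\[
\Phi^{-1}\big(\gamma_p(\lambda A+(1-\lambda)A')\big)\ge\lambda\Phi^{-1}(\gamma_p(A))+(1-\lambda)\Phi^{-1}(\gamma_p(A')).
\]
\item[(b)] For $v\in\R^p$, we have $\Phi^{-1}(\gamma_p(A+v))\ge\Phi^{-1}(\gamma_p(A))-\norm v$.
\end{enumerate}
\end{lemma}

Let $m\ge2$, and let $\nabla_S$ and $\nabla_S^2$ be the gradient and Hessian on the unit sphere $\bS^{m-1}$. Call a smooth function $f$ on the sphere \emph{admissible} if
\[
Q=\nabla_S^2f+fI
\]
is positive definite on every tangent space. An admissible $f$ is the support function of the convex body
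\[
C(f)=\{\xi\in\R^m\mid \xi^Tu\le f(u)\text{ for all }u\in\bS^{m-1}\}.
\]
The boundary point with outer normal $u$ is $f(u)u+\nabla_Sf(u)$, and this parametrization has Jacobian $\det Q$ \cite[Section 2.5]{schneider}. The Gaussian surface measure of $C(f)$ is therefore $w\,du$, where
\[
w=(2\pi)^{-m/2}\exp\Big(-\tfrac12f^2-\tfrac12\norm{\nabla_Sf}^2\Big)\det Q.
\]
The following formulas are known (see \cite{km}). A derivation is included in the supplement.

\begin{lemma}\label{lem:variation}
Along a smooth one-parameter family of admissible functions, with dots denoting derivatives in the parameter $\theta$,
\begin{align*}
\frac d{d\theta}\gamma_m(C(f))&=\int_{\bS^{m-1}}\dot f\,w\,du,\\
\frac{d^2}{d\theta^2}\gamma_m(C(f))&=\int_{\bS^{m-1}}\Big[\ddot f+(\tr Q^{-1}-f)\dot f^2-(\nabla_S\dot f)^TQ^{-1}\nabla_S\dot f\Big]w\,du.
\end{align*}
\end{lemma}

The main step of the analysis bounds the probability that a random ellipsoid avoids a translated cone.

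\begin{lemma}\label{lem:key}
Let $N\ne\R^p$ be a closed convex cone, let $v$ be an interior point of $N$, and put $A=N+v$ and $\zeta=\Phi^{-1}(1-\gamma_p(A))$. Then
\[
\Pr\big(Gu\notin A\text{ for all }u\in\bS^{m-1}\big)\le\Pr(\chi_m\le\zeta).
\]
\end{lemma}

\begin{proof}
The set $A$ lies in an open half-space bounded by a hyperplane through the origin, so it is disjoint from $-A$. For $m=1$, both sides therefore equal $1-2\gamma_p(A)$.

Let $m\ge2$. For $t\in[0,1)$ put $\sigma=\sqrt{1-t}$ and
\[
U_t(x)=\Pr(x+\sigma g\notin A),\qquad F_t(x)=\Phi^{-1}(U_t(x)),\qquad g\sim\gamma_p.
\]
Both functions are smooth in $(t,x)$. The equation $\partial_tU+\frac12\Delta U=0$ becomes
\begin{equation}\label{eq:pde}
\partial_tF+\tfrac12\Delta F=\tfrac12F\norm{\nabla F}^2.
\end{equation}
Since $F_t(x)=-\Phi^{-1}(\gamma_p((A-x)/\sigma))$, Lemma \ref{lem:gauss}(a) shows that $F_t$ is convex.

\emph{Step 1: the tangent planes of $F_t$ have positive intercept.} We claim that
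\begin{equation}\label{eq:intercept}
F_t(x)>x^T\nabla F_t(x)\qquad\text{for all }x.
\end{equation}
Let $d(x)$ be the maximum of $y^Tx$ over unit vectors $y$ in the polar cone of $N$. If $d(x)\ge0$, then $d(x)=\dist(x,N)$. If $d(x)<0$, then $N$ contains the ball of radius $|d(x)|$ about $x$.

For each such $y$, the set $A$ lies in $\{x'\mid y^Tx'\le y^Tv\}$, and $y^Tv<0$. Hence $\sigma F_t(x)\ge y^Tx-y^Tv>y^Tx$. Taking the maximizing $y$ gives
\begin{equation}\label{eq:above}
F_t(x)>d(x)/\sigma.
\end{equation}

Now fix $t$ and $x$, and let $\lambda\to\infty$. Suppose first that $d(x)\ge0$. Let $x'$ be the projection of $x$ onto $N$, and fix a ball $B\subset A$. Since $A+\lambda x'\subset A$, the set $A-\lambda x$ contains $B+\lambda(x'-x)$. Thus
\[
1-U_t(\lambda x)\ge\exp\Big(-\frac{\lambda^2d(x)^2}{2\sigma^2}-O(\lambda)\Big).
\]
If instead $d(x)<0$, then $A$ contains the ball of radius $\lambda|d(x)|-\norm v$ about $\lambda x$. Thus
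\[
U_t(\lambda x)\le\Pr\big(\sigma\chi_p>\lambda|d(x)|-\norm v\big)=\exp\Big(-(1+o(1))\frac{\lambda^2d(x)^2}{2\sigma^2}\Big).
\]
Since $\log\Phi(-r)\sim-r^2/2$ as $r\to\infty$, in both cases
\[
\limsup_{\lambda\to\infty}F_t(\lambda x)/\lambda\le d(x)/\sigma.
\]
By convexity, $F_t(\lambda x)\ge F_t(x)+(\lambda-1)x^T\nabla F_t(x)$. Hence $x^T\nabla F_t(x)\le d(x)/\sigma$, and \eqref{eq:above} gives \eqref{eq:intercept}.

\emph{Step 2: a family of convex bodies.} For $Y\in\R^{p\times m}$, define $f_{t,Y}(u)=F_t(Yu)$ on $\bS^{m-1}$. With $x=Yu$, its matrix $Q$ is
\[
Q=\big(Y^T\nabla^2F_t(x)Y\big)\big|_{u^\perp}+\big(F_t(x)-x^T\nabla F_t(x)\big)I.
\]
This is positive definite by convexity and \eqref{eq:intercept}. So $f_{t,Y}$ is admissible, and we may define
\[
\Psi(t,Y)=\gamma_m(C(f_{t,Y}))\in[0,1].
\]
The first formula of Lemma \ref{lem:variation} shows that $\Psi$ is smooth. Since $f_{0,0}$ is the constant $\zeta$, we have $\Psi(0,0)=\Pr(\chi_m\le\zeta)$.

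\emph{Step 3: a differential inequality.} Put $y(u)=\nabla F_t(Yu)\in\R^p$. The first two derivatives of $f_{t,Y}$ in the entry $Y_{jl}$ are
\[
\dot f_{jl}=y_ju_l,\qquad \ddot f_{jl}=\partial_j^2F_t(Yu)\,u_l^2.
\]
On the sphere, $\sum_lu_l^2=1$, $\sum_lu_l\nabla_Su_l=0$ and $\sum_l\nabla_Su_l(\nabla_Su_l)^T=I$. Therefore
\begin{gather*}
\sum_{j,l}\ddot f_{jl}=\Delta F_t(Yu),\qquad \sum_{j,l}\dot f_{jl}^2=\norm y^2,\\
\sum_{j,l}(\nabla_S\dot f_{jl})^TQ^{-1}\nabla_S\dot f_{jl}=\norm y^2\tr Q^{-1}+\sum_j(\nabla_Sy_j)^TQ^{-1}\nabla_Sy_j.
\end{gather*}
We sum the second formula of Lemma \ref{lem:variation} over $j$ and $l$. The terms containing $\tr Q^{-1}$ cancel, leaving
\begin{multline*}
\big(\partial_t+\tfrac12\Delta_Y\big)\Psi=\int\Big[\partial_tF+\tfrac12\Delta F-\tfrac12F\norm{\nabla F}^2\Big](Yu)\,w\,du\\
-\frac12\sum_j\int(\nabla_Sy_j)^TQ^{-1}\nabla_Sy_j\,w\,du.
\end{multline*}
The first integral vanishes by \eqref{eq:pde}. Hence $(\partial_t+\frac12\Delta_Y)\Psi\le0$.

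\emph{Step 4: conclusion.} Let $G_t$ be a standard Brownian motion in $\R^{p\times m}$, and take $G=G_1$. By It\^o's formula, $\Psi(t,G_t)$ is a local supermartingale on $[0,1)$. It is bounded, so
\[
\E\,\Psi(t,G_t)\le\Psi(0,0)\qquad(t<1).
\]
Suppose that $Gu\notin A$ for all unit $u$. By compactness and continuity, there is an $\varepsilon>0$ with $\dist(G_tu,A)\ge\varepsilon$ for all unit $u$ and all $t$ near $1$. Separating $G_tu$ from $A$ by a hyperplane gives $F_t(G_tu)\ge\varepsilon/\sigma$. Thus $C(f_{t,G_t})$ contains the centered ball of radius $\varepsilon/\sigma$, and $\Psi(t,G_t)\to1$ as $t\to1$. Fatou's lemma completes the proof.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
For every extreme point $h_i$, every $m\ge1$ and every $s\ge0$,
\[
\Pr(\tilde\alpha_i\le s\alpha_i)\le\Pr(\chi_m\le z_i+s).
\]
In particular, Algorithm \ref{alg:basic} returns exactly the $k$ extreme points with probability at least $1-\sum_{i=1}^k\Pr(\chi_m\le z_i)$.
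\end{theorem}

\begin{proof}
Let $h'$ be the point of $\conv\{h_j\mid j\ne i\}$ nearest to $h_i$, and put $a=(h_i-h')/\alpha_i$. Then $\norm a=1$ and $a^T(h_i-h_j)\ge\alpha_i$ for all $j\ne i$. In particular, $a$ is interior to $N_i$.

Let $s'>s$. If $Gu\in N_i+s'a$ for some unit vector $u$, then
\[
u^T(G^Th_i-G^Th_j)\ge s'\alpha_i\qquad\text{for all }j\ne i,
\]
so $\tilde\alpha_i\ge s'\alpha_i>s\alpha_i$. By Lemma \ref{lem:gauss}(b), $\Phi^{-1}(1-\gamma_p(N_i+s'a))\le z_i+s'$. Lemma \ref{lem:key} now gives
\[
\Pr(\tilde\alpha_i\le s\alpha_i)\le\Pr(\chi_m\le z_i+s').
\]
Let $s'$ decrease to $s$. The last assertion follows from the case $s=0$ and a union bound.
\end{proof}

To express the result in terms of $\kappa$, define for $L,M>0$
\[
m_*(L,M)=\min_{c>1}\frac{2(c-1)L+2M}{\log c}.
\]
Differentiating shows that
\begin{equation}\label{eq:mstar}
m_*(L,M)=2cL,\quad\text{where $c>1$ solves}\quad \psi(c):=c\log c-c+1=\frac ML.
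\end{equation}

\begin{corollary}\label{cor:recovery}
Let $L=\log(1+\kappa)$ and $\delta\in(0,1)$. If $m\ge m_*(L,\log(k/\delta))$, then Algorithm \ref{alg:basic} returns exactly the $k$ extreme points with probability at least $1-\delta$. In particular, it suffices that
\[
m\ge2(e-1)\log(1+\kappa)+2\log(k/\delta).
\]
\end{corollary}

\begin{proof}
We have $\omega_i=1-\Phi(z_i)\le\frac12e^{-z_i^2/2}$, so $z_i^2\le2L$ by \eqref{eq:kappa}. For $c>1$, Markov's inequality gives
\[
\Pr(\chi_m^2\le2L)\le e^{(c-1)L}\,\E e^{-(c-1)\chi_m^2/2}=e^{(c-1)L}c^{-m/2}.
\]
At the minimizing $c$ this is at most $\delta/k$. The second condition corresponds to $c=e$.
\end{proof}

\begin{remark}
The same Chernoff bound gives $\Pr(\chi_m\le\sqrt m-t)\le e^{-t^2}$ for $t\ge0$. By Theorem \ref{thm:main}, with probability at least $1-\delta$,
\[
\tilde\alpha_i\ge\alpha_i\big(\sqrt m-\sqrt{2L}-\sqrt{\log(k/\delta)}\big)\qquad\text{for all }i.
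\]
After division by $\sqrt m$, a sketch of size $O(\varepsilon^{-2}\log((1+\kappa)/\delta))$ therefore retains a fraction $1-\varepsilon$ of every simplicial constant.
\end{remark}

\subsection{Sharpness of the bounds}

Theorem \ref{thm:main} is attained in the limit by pyramids over high-dimensional cubes. For $z>0$ and $q\ge1$, let $\Pi_{z,q}\subset\R\times\R^q$ have its apex at the origin and base vertices
\[
\big(-1,\ z\sqrt{\pi/2}\;v/q\big),\qquad v\in\{-1,1\}^q.
\]
The apex has simplicial constant $1$. The two results of this subsection are proved in the supplement.

\begin{lemma}\label{lem:pyramid}
Fix $z>0$, $m\ge1$ and $s\ge0$. As $q\to\infty$, the solid angle at the apex of $\Pi_{z,q}$ tends to $1-\Phi(z)$, and its sketched simplicial constant satisfies $\Pr(\tilde\alpha\le s)\to\Pr(\chi_m\le z+s)$.
\end{lemma}

The lemma concerns one extreme point and lets $k$ grow freely. The next theorem shows that Corollary \ref{cor:recovery} remains sharp when both $k$ and $\kappa$ are prescribed.

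\begin{theorem}\label{thm:lower}
Fix $\varepsilon\in(0,1)$. Let $k\to\infty$, let $\kappa=\kappa(k)\ge k/2$ satisfy $\log\kappa=o(k)$, and put $m_*=m_*(\log(1+\kappa),\log k)$. Consider the polytopes with at most $k$ extreme points and condition number at most $\kappa$.
\begin{enumerate}
\item[(a)] If $m\ge(1+\varepsilon)m_*$, each of them loses an extreme point with probability at most $k^{-\varepsilon}$.
\item[(b)] If $m\le(1-\varepsilon)m_*$, one of them loses an extreme point with probability $1-o(1)$. This remains true if $G$ is replaced by any random matrix with $m$ columns whose law depends on the data only through $p$, $k$ and $\kappa$.
\end{enumerate}
\end{theorem}

By \eqref{eq:mstar}, the threshold is $(2e+o(1))\log k$ when $\kappa=k^{1+o(1)}$. It is $(2+o(1))\log\kappa$ when $\log\kappa/\log k\to\infty$. The hypotheses exclude little: \eqref{eq:kappa} forces the condition number of a polytope with $k$ extreme points to be at least $k/2-1$, and $m=k-1$ always suffices because $G^T$ is then almost surely injective on the affine hull of $P$.

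A lost point has the same sketch as a convex combination of the other extreme points. No other way of reading $XG$ can therefore certify that it is extreme.

\subsection{A variant for limited memory}

Algorithm \ref{alg:basic} stores $n$ sketches, while the method of \cite{damle} stores on the order of $\kappa\log(k/\delta)$ running extrema. We now remove the dependence on $n$ and, given more than one pass, reduce the dependence on $\kappa$.

Consider any finite set of points. Let $\nu$ be a probability measure on linear functions under which no two of the points tie, almost surely. The \emph{share} of a point $x$ in a subset $\mathcal B$ containing it is the $\nu$-probability that $x$ is the maximizer over $\mathcal B$. The shares in $\mathcal B$ sum to one, and a share can only grow when other points are removed. For $\nu=\gamma_p$, shares are solid angles.

\begin{algorithm}
\caption{Archetype pursuit with a buffer}\label{alg:buffer}
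\begin{algorithmic}[1]
\Require a capacity $b$, a number of passes $r$ and a measure $\nu$
\State $\mathcal B\gets\emptyset$.
\For{each of the $r$ passes, and each point $x$ in turn}
\State $\mathcal B\gets\mathcal B\cup\{x\}$.
\State If $|\mathcal B|=b+1$, delete a point with the smallest share in $\mathcal B$.
\EndFor
\State Return the extreme points of $\conv\mathcal B$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:buffer}
Suppose that each of the $k$ extreme points has share at least $\tau>0$ in the whole set. If
\[
b\ge k+\Big\lfloor\frac{2k}r\,(k\tau)^{-1/r}\Big\rfloor,
\]
then Algorithm \ref{alg:buffer} returns exactly the extreme points, whatever the order of the data.
\end{theorem}

\begin{proof}
Let $\nu_1,\dots,\nu_k$ be the shares of the extreme points in the whole set. They sum to one. Put $S_0=\emptyset$ and
\[
\tau_{t+1}=\frac{\sum_{i\notin S_t}\nu_i}{b+1-|S_t|},\qquad S_{t+1}=\{i\mid\nu_i>\tau_{t+1}\}.
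\]
For $t\ge1$ the numerator is at most $(k-|S_t|)\tau_t$. Hence $\tau_{t+1}\le\tau_t$, and the sets $S_t$ increase.

Suppose that a buffer of size $b+1$ contains the points indexed by $S_t$. Its other $b+1-|S_t|$ points have total share at most $\sum_{i\notin S_t}\nu_i$. The deleted point thus has share at most $\tau_{t+1}$, so it is not indexed by $S_{t+1}$. Every point is read in every pass. By induction, the buffer contains the points indexed by $S_t$ from the end of pass $t$ onward. It remains to show that $\tau_r<\tau$.

Put $\ell=b+1-k$ and, for $t\ge1$,
\[
D_t=(b+1)\tau_t-\sum_{i=1}^k\min\{\nu_i,\tau_t\}.
\]
Then $D_1\le1$ and $D_t\ge\ell\tau_t$. The definition of $\tau_{t+1}$ gives
\begin{align*}
D_t&=(b+1-|S_t|)(\tau_t-\tau_{t+1})\ge\ell\,(\tau_t-\tau_{t+1}),\\
D_{t+1}&=\sum_{i\notin S_t}(\nu_i-\tau_{t+1})_+\le|S_{t+1}\setminus S_t|\,(\tau_t-\tau_{t+1}).
\end{align*}
So $D_{t+1}\le D_t\,|S_{t+1}\setminus S_t|/\ell$. The numbers $|S_{t+1}\setminus S_t|$ sum to at most $k$. Using the AM--GM inequality, the convention $0^0=1$, and $\ell>\frac{2k}r(k\tau)^{-1/r}$, we obtain
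\[
\tau_r\le\frac{D_r}\ell\le\frac{k^{r-1}}{(r-1)^{r-1}\ell^r}<\frac{r^r}{2^r(r-1)^{r-1}}\,\tau\le\tau.
\]
For $r\ge2$, the last step is AM--GM applied to $r$ and $r-1$ copies of $r/(r-1)$.
\end{proof}

To run Algorithm \ref{alg:buffer} on sketches, we need a sketch that preserves shares. Split the columns of $G$ into $q$ blocks of size $l$. Let $\nu$ be the law of a vector in $\R^{ql}$ that is standard Gaussian on one uniformly chosen block and zero elsewhere. The following lemma is proved in the supplement.

\begin{lemma}\label{lem:blocks}
If $l\ge3\log^2(2+2\kappa)$ and $q\ge32\log(k/\delta)$, then with probability at least $1-\delta$ every $G^Th_i$ has share at least $\omega_i/2$ among the sketches of the data.
\end{lemma}

By \eqref{eq:kappa}, on this event Theorem \ref{thm:buffer} applies to the sketches with $\tau=1/(4+4\kappa)$. Storing a row index with each sketch gives the following result.

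\begin{corollary}\label{cor:memory}
With $O(\log^2(2+\kappa)\log(k/\delta))$ random linear functions and $r$ passes, a buffer with capacity for
\[
k+\Big\lfloor\frac{2k}r\Big(\frac{4+4\kappa}k\Big)^{1/r}\Big\rfloor
\]
sketches identifies all $k$ extreme points with probability at least $1-\delta$.
\end{corollary}

Thus two passes need $O(\sqrt{k\kappa})$ sketches, and $O(\log(2+\kappa/k))$ passes need $O(k)$.

In a distributed setting, each pass becomes a round. Every node starts from the common buffer and processes its own points. A coordinator then starts from the common buffer and processes the points in the nodes' final buffers. The proof of Theorem \ref{thm:buffer} is unchanged, since no buffer containing $S_t$ deletes a member of $S_{t+1}$. Each node sends at most $b$ sketches per round.

\begin{remark}
Shares need not be computed exactly. If the deleted point always has at most twice the smallest share, the induction above holds with $\tau_t=k^{-1}(2k/(b+1))^t$ for $t\ge1$. So $b\ge2k(k\tau)^{-1/r}$ suffices. The shares used here are averages of solid angles of polyhedral cones. For rational inputs, they can be estimated within a constant factor in randomized polynomial time \cite{dfk}.
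\end{remark}

\section{Conclusion and discussion}

Reading the columns of $XG$ jointly has two benefits.
\begin{enumerate}
\item \emph{Fewer functions:} the product $\kappa\log(k/\delta)$ becomes a sum of two logarithms, and the optimized bound has the best possible leading constant.
\item \emph{Stability:} the same inequality gives a sharp bound on how much each simplicial constant can shrink.
\end{enumerate}
The price is a more expensive selection step, which solves small linear programs or estimates solid angles. Our results assume noiseless data and exact arithmetic, and we report no experiments. We do not know whether the number of functions in Corollary \ref{cor:memory} can be lowered to that of Corollary \ref{cor:recovery} without enlarging the buffer.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\begin{proof}[Proof of Lemma \ref{lem:variation}]
The boundary point $fu+\nabla_Sf$ has normal velocity $\dot f$, which gives the first formula. Differentiating $\log w$ gives
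\[
\dot w/w=-f\dot f-(\nabla_Sf)^T\nabla_S\dot f+\tr(Q^{-1}\nabla_S^2\dot f)+\dot f\tr Q^{-1}.
\]
The cofactor matrix $(\det Q)Q^{-1}$ is divergence-free on the sphere \cite{cy}. Also, the spherical gradient of $\frac12(f^2+\norm{\nabla_Sf}^2)$ is $Q\nabla_Sf$. Hence
\[
\dv_S(wQ^{-1}\nabla_S\dot f)=w\big[\tr(Q^{-1}\nabla_S^2\dot f)-(\nabla_Sf)^T\nabla_S\dot f\big],
\]
and so
\[
\dot w=\dv_S(wQ^{-1}\nabla_S\dot f)+(\tr Q^{-1}-f)\dot f\,w.
\]
Substitute this into $\int(\ddot fw+\dot f\dot w)\,du$ and integrate by parts.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pyramid}]
Put $\beta(g)=z\sqrt{\pi/2}\,\norm g_1/q$. The normal cone at the apex is $\{(g_0,g)\mid g_0\ge\beta(g)\}$. For $g\sim\gamma_q$ we have $\E\beta(g)=z$, and $\beta(g)\to z$ in probability. This proves the first claim.

Let $\xi_0,\dots,\xi_q\in\R^m$ be the rows of $G$, taken from one infinite independent sequence. The sketch of the base is $-\xi_0+Z_q$, where $Z_q$ is the convex set with support function
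\[
u\mapsto\frac{z\sqrt{\pi/2}}q\sum_{j=1}^q|\xi_j^Tu|.
\]
Almost surely, this converges to $z\norm u$ on a countable dense set, and hence, by convexity, uniformly on the sphere. Thus for each $\eta\in(0,z)$, the set $Z_q$ eventually lies between the centered balls of radii $z-\eta$ and $z+\eta$. Since $\tilde\alpha=\dist(\xi_0,Z_q)$, the indicator of $\{\tilde\alpha\le s\}$ converges almost surely to that of $\{\norm{\xi_0}\le z+s\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Put $L=\log(1+\kappa)$. Part (a) follows from Corollary \ref{cor:recovery} with $\delta=k^{-\varepsilon}$, because $m_*$ is increasing in both arguments and
\[
(1+\varepsilon)m_*(L,\log k)\ge m_*(L,(1+\varepsilon)\log k).
\]

For (b), put $\omega=1/(2\kappa)\le1/k$, so that $\log(1/\omega)=L+O(1)$. By \eqref{eq:kappa}, a polytope whose solid angles are all at least $\omega$ has condition number at most $\kappa$. Passing to subsequences, we may assume that $L/\log k$ is bounded or tends to infinity. We first take $G$ to be Gaussian.

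\emph{Case 1: $L=O(\log k)$.} Let $q=\lceil k/2\rceil$. Consider the simplex in $\R^k$ with long vertices $e_1,\dots,e_q$ and short vertices $\theta e_{q+1},\dots,\theta e_k$, where $0<\theta\le1$.

The common solid angle of the short vertices is continuous in $\theta$ and equals $1/k$ at $\theta=1$. Its upper limit as $\theta\to0$ is at most $2^{-q}$, which is less than $\omega$ for large $k$. Choose $\theta$ so that this angle equals $\omega$. The long vertices then have solid angle at least $1/k$.

Let $R_0=\sqrt{2\log k}$. By a union bound, a Gaussian linear function is at most $R_0$ on $k-1$ given vertices with probability at least $\frac12$. Its value at the remaining vertex is independent of these. Hence $\omega\ge\frac12(1-\Phi(R_0/\theta))$, and
\begin{equation}\label{eq:theta}
R_0/\theta\ge(1-o(1))\sqrt{2L}.
\end{equation}

Put $\eta=\varepsilon/3$ and $L'=(1-2\eta)L$. Let $c>1$ solve $L\psi(c)=\log k$, and put $j=\lfloor cL'\rfloor$. Then $c=O(1)$ and $j=O(\log k)$, and $2j\ge(1-\varepsilon)m_*$ for large $k$. A lost point stays lost when columns are removed, so it suffices to treat $m=2j$. Let $\xi_1,\dots,\xi_k\in\R^m$ be the rows of $G$.

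We claim that, with probability $1-o(1)$, the set $\conv\{\xi_1,\dots,\xi_q\}$ contains the centered ball of radius $R=\sqrt{1-\eta}\,R_0$. Take a $(1/k)$-net of $\bS^{m-1}$ with at most $(3k)^m=e^{O(\log^2k)}$ points. For each $u$ in the net,
\[
\Pr\Big(\max_{i\le q}\xi_i^Tu<R+1\Big)\le\exp\big(-q(1-\Phi(R+1))\big)=\exp\big(-k^{\eta-o(1)}\big).
\]
By Markov's inequality, $\max_i\norm{\xi_i}\le k$ with probability at least $1-m/k$. So with probability $1-o(1)$ we have $\max_{i\le q}\xi_i^Tu\ge R$ for every unit $u$. This proves the claim.

On this event, \eqref{eq:theta} shows that, for large $k$, a short vertex $\theta e_i$ is lost whenever $\norm{\xi_i}^2\le2L'$. The identity between chi-square and Poisson tails, followed by Stirling's formula, gives
\[
\Pr(\chi_{2j}^2\le2L')\ge e^{-L'}\frac{(L')^j}{j!}\ge\frac{e^{-L'\psi(j/L')}}{e\sqrt j}=k^{-1+2\eta-o(1)}.
\]
Here we used $L'\psi(j/L')=L'\psi(c)+O(1)$. There are $\lfloor k/2\rfloor$ independent events of this kind, so one of them occurs with probability $1-o(1)$.

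\emph{Case 2: $L/\log k\to\infty$.} Now $m_*=(2+o(1))L$. The statistical dimension of a closed convex cone $T\subset\R^p$ with polar $T^\circ$ is
\[
\sdim T=\E\dist(g,T^\circ)^2,\qquad g\sim\gamma_p.
\]
We use the following case of \cite[Theorem I]{almt}. For $\eta\in(0,1)$, if
\[
m\le\sdim T-\sqrt{8p\log(4/\eta)},
\]
then a uniformly random subspace of codimension $m$ contains a nonzero point of $T$ with probability at least $1-\eta$.

Let $T_0$ be the cone generated by $\Pi_{z,q}$, and let $\omega_0$ be the solid angle at the apex. With $\beta$ as in the previous proof, the function $\beta(g)-g_0$ has mean $z$ and squared Lipschitz constant at most $1+\pi z^2/(2q)$. It is non-positive on $T_0^\circ$. By Jensen's inequality,
\[
\sdim T_0\ge\frac{\E(\beta(g)-g_0)_+^2}{1+\pi z^2/(2q)}\ge\frac{z^2}{1+\pi z^2/(2q)}.
\]
Recall that $\omega_0\to1-\Phi(z)$ as $q\to\infty$, and that $-\log(1-\Phi(z))\sim z^2/2$. We can therefore fix $z$ and then $q$, depending only on $\varepsilon$, so that
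\[
\sdim T_0\ge(2-\varepsilon)\log(1/\omega_0).
\]

Let $J=\lfloor\log\omega/\log\omega_0\rfloor$, so that $J=O(L)=o(k)$. Let $P$ be the convex hull of $J$ copies of $\Pi_{z,q}$ placed in orthogonal subspaces of $\R^p$, where $p=J(q+1)$. For large $k$, it has $1+J2^q\le k/2$ extreme points. The common apex has solid angle $\omega_0^J\in[\omega,\frac12]$. The other solid angles are equal by symmetry, so they are at least $1/k$.

The cone generated by $P$ is the product $T=T_0^J$, and
\[
\sdim T=J\sdim T_0\ge(2-\varepsilon-o(1))L.
\]
On the other hand, $m\le(2-2\varepsilon+o(1))L$ and $\sqrt p=o(L)$. With probability $1-o(1)$, the kernel of $G^T$ therefore contains a nonzero point of $T$. That point is a positive multiple of a convex combination of the base vertices, so the apex is lost.

\emph{Other distributions.} Let $G$ be any random $p\times m$ matrix. Apply an independent, uniformly random orthogonal map $O$ to the polytope constructed above. Whether a point is lost depends only on the column space of $O^TG$, and shrinking this space preserves loss. Since $m\le p$ in both constructions, the space can be enlarged to a uniformly random $m$-dimensional subspace. Averaged over $O$, the probability of a loss is thus at least its Gaussian value. Some fixed $O$ attains this average or exceeds it, and $O$ preserves solid angles.
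\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:blocks}]
Write $G=[G_1,\dots,G_q]$. Almost surely, each $G_j^T$ maps distinct data points to distinct vectors, so ties have $\nu$-measure zero. Fix $i$. The share of $G^Th_i$ is the average of the independent variables
\[
V_j=\Pr(G_ju\in N_i\mid G_j),\qquad u\text{ uniform on }\bS^{l-1},
\]
each of which has mean $\omega_i$.

Let $u'$ be an independent copy of $u$, and put $\rho=u^Tu'$. Given $u$ and $u'$, the vectors $G_ju$ and $G_ju'$ are standard Gaussian with correlation $\rho$. Gaussian hypercontractivity \cite{nelson} states that two such vectors both lie in a set of measure $\omega_i$ with probability at most $\omega_i^{2/(1+|\rho|)}$.

Put $\Lambda=\log(2+2\kappa)\ge\log(1/\omega_i)$. The variable $\rho$ is symmetric and $\E\rho^{2t}\le(2t-1)!!/l^t$, so $\E e^{\lambda\rho}\le e^{\lambda^2/(2l)}$. Since $2/(1+|\rho|)\ge2-2|\rho|$,
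\[
\E V_j^2\le\omega_i^2\,\E e^{2\Lambda|\rho|}\le2\omega_i^2e^{2\Lambda^2/l}\le4\omega_i^2.
\]
For $x\ge0$ we have $e^{-x}\le1-x+x^2/2$. Hence $\E e^{-\lambda V_j}\le\exp(-\lambda\omega_i+2\lambda^2\omega_i^2)$ for $\lambda\ge0$. Markov's inequality with $\lambda=1/(8\omega_i)$ gives
\[
\Pr\Big(\frac1q\sum_{j=1}^qV_j\le\frac{\omega_i}2\Big)\le e^{-q/32}\le\frac\delta k.
\]
A union bound over $i$ completes the proof.
\end{proof}

\end{document}
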